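\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\FM}{\mathbb{F}^{\rm M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\JM}{J^{\rm M}_n}
\newcommand{\JF}{J^{\rm F}_n}

\title{The Price of Partial Information in Large Risk-Sensitive Credit Portfolios with Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

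\begin{abstract}
A risk-sensitive investor trades $n$ defaultable assets with independent price noises, uniformly bounded and nondegenerate coefficients, and default contagion. The market is driven by a Markov regime with countably many states and bounded jump rates. We study the loss of value caused by hiding the regime, as $n\to\infty$. For arbitrary contagion, we bound the loss in terms of the tails of the generator and of the initial law. If the jump rates into each state are comparable to its initial probability, the worst-case loss has exact order $n\log\log n/\log n$ for finitely many regimes, and it is $o(n)$ for infinitely many regimes if and only if the ordered probabilities decay faster than every power. For a homogeneous pool with smooth mean-field contagion and finitely many distinguishable, directly communicating regimes, the value per asset converges to an explicit max--min over two real variables. Under a transversality condition we also find the exact growth exponent of the loss in such pools. The loss is $O(\log n)$ when the risk sensitivity $\theta$ is below $2$. For $\theta>2$, the supremum of the possible exponents is $(\theta-2)/(\theta+2)$.
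\end{abstract}

\section{Introduction}

Portfolio choice with a hidden economic regime is a classical problem of stochastic control. Sass and Haussmann~\cite{SH} and Rieder and B\"auerle~\cite{RB} solve it for stocks with a Markov-modulated drift; Nagai and Runggaldier~\cite{NR} and Tamura and Watanabe~\cite{TW} analyze the associated risk-sensitive Bellman equations; Capponi, et al.~\cite{CFP} add a defaultable security; Bo and Capponi~\cite{BC} study contagion that acts through the investor's beliefs. For an observed regime, Bo, et al.~\cite{BLY1} treat risk-sensitive investment with default contagion, and Sun, et al.~\cite{SWY} treat investment with consumption.

Our starting point is Bo, Liao and Yu~\cite{BLY2}, who combine a hidden regime with countably many states, contagion among $n$ assets and the risk-sensitive criterion. They prove that an optimal strategy exists and characterize it by a quadratic BSDE driven by the infinite-dimensional filter. This leaves open how large the value is and how far it lies below the full-information value of \cite{BLY1}. We call the difference $\Delta_n$ the \emph{price of partial information}. Such losses can be computed in linear Gaussian models, see Brendle~\cite{Bre}. The purpose of this paper is to find the size of $\Delta_n$ in the credit model when $n$ is large.

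Limit theorems for large credit pools, such as those of Dai Pra, et al.~\cite{DRST}, Giesecke, et al.~\cite{GSS} and Spiliopoulos and Sowers~\cite{SS}, concern the uncontrolled loss process. A first guess for $\Delta_n$ comes from filtering theory. The assets supply information at a rate of order $n$, so the regime is slow on the time scale of learning. The results of Khasminskii and Zeitouni~\cite{KZ} then suggest a price of order $\log n$, against a value of order $n$. However, a risk-sensitive criterion is governed by scenarios of exponentially small probability. In those scenarios the regime can switch very often, and the observations can be misleading. We show that the guess fails for each of these two reasons.

\begin{itemize}
\item[(i)] \emph{Arbitrary contagion and countably many regimes} (Theorem~\ref{thm:A}). Let $\sm(N)$ be, roughly, the largest number of states that can be entered from a given state at rate at least $1/N$, and put $\varepsilon(N)=\log(\sm(N)\log N)/\log N$. Under uniform bounds on the coefficients and jump rates,
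\[
\Delta_n\le Cn\sup_{N\ge n}\varepsilon(N).
\]
The strategies that achieve this bound compute no filter. For chains whose jump rates into each state are comparable to its initial probability, we construct contagion structures with $\Delta_n\ge cn\varepsilon(n)$. In this class, the worst-case price for a finite chain is therefore of order $n\log\log n/\log n$. For an infinite chain it is $o(n)$ exactly when the tail is lighter than every power. With a power tail, a fixed fraction of the value can be lost however many assets are observed.

\item[(ii)] \emph{Mean-field contagion} (Theorem~\ref{thm:B}). Consider a homogeneous pool whose intensities are $C^1$ functions of the defaulted fraction, with finitely many distinguishable regimes, positive initial probabilities and positive switching rates. We compute the limit of the value per asset. It is the same under full and partial information, and it does not depend on the generator. Under a transversality condition on the limit problem,
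\[
\lim_{n\to\infty}\frac{\log(1+\Delta_n)}{\log n}=(1-2a_*)^+,
\]
where $a_*$ is determined by explicit scalar equations. We prove the sharp bound $a_*\ge2/(2+\theta)$. Consequently, among these pools a polynomial price can occur if and only if $\theta>2$, that is, if and only if relative risk aversion exceeds two.
\end{itemize}

Several ideas are borrowed. Our strategies split wealth among hypotheses about the regime. This device underlies the bound of Barron and Cover~\cite{BaC} on the value of side information, the fixed-share method of Herbster and Warmuth~\cite{HW} and the switching portfolios of Singer~\cite{Si}; Bleuler, et al.~\cite{BLP} study side information for power utility in horse races. In (ii) we combine it with alarms of Shiryaev--Roberts type, in the spirit of Poor~\cite{Po}. The lower bounds on the price use a change of measure familiar from utility duality, see Guasoni and Robertson~\cite{GR}, and in (i) a relation between information and estimation error that goes back to Duncan~\cite{Du}. The power $2a_*$ has the same origin as the singularity of Lyapunov exponents predicted by Derrida and Hilhorst~\cite{DH} and established by Genovese, et al.~\cite{GGG} and, for a diffusion model, by Comets, et al.~\cite{CGG}. Those results concern stationary, uncontrolled two-dimensional systems, and we do not use them. Here there is a control, the market is incomplete, and the coefficients move along a default path selected by the optimization.

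Section~\ref{sec:model} describes the market. Section~\ref{sec:tools} gives one tool for constructing strategies and one for bounding their performance. Section~\ref{sec:general} treats arbitrary contagion, and Section~\ref{sec:mf} treats homogeneous pools. Three auxiliary lemmas are proved in Appendix~\ref{app}.

\section{The model}\label{sec:model}

We use the market of \cite{BLY2} on a fixed interval $[0,T]$, with prices discounted so that the interest rate is zero.
\begin{itemize}
\item \emph{Regime.} The Markov chain $I$ has state space $S_I=\{1,\dots,m\}$, $2\le m\le\infty$, generator $Q=(q_{kj})$ and initial law $(p_k)$.
\item \emph{Defaults.} The indicator process $H$ takes values in $S_H=\{0,1\}^n$ and starts at $0$. A surviving asset $i$ defaults with intensity $\lambda_i(I,H)$. No two of $I,H_1,\dots,H_n$ jump together. We write $z^i$ for the state obtained from $z$ by the default of $i$, $|z|=\sum_iz_i$ and $D(t)=|H(t)|$. The time of the $d$-th default is $\tau_d$.
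\item \emph{Prices.} Before default, asset $i$ has return $b_i(I,H)dt+\sigma_idW_i$, where $b_i(k,z)=\mu_i(k)+\lambda_i(k,z)$ and $W$ is an $n$-dimensional Brownian motion independent of $(I,H)$. At default its price drops to zero.
\end{itemize}
The market filtration $\FM$ is generated by the defaults and by each return up to the default of that asset. The full filtration $\mathbb F$ is generated by $\FM$ and $I$. The following assumption is in force throughout, with $K\ge1$ independent of $n$.
\begin{itemize}
\item[({\bf H})] For all $i,k,z$, we have $|\mu_i(k)|\le K$, $K^{-1}\le\lambda_i(k,z)\le K$, $K^{-1}\le\sigma_i\le K$ and $\sum_{j\ne k}q_{kj}\le K$.
\end{itemize}
The letters $c,C$ denote positive constants that do not depend on $n$.

A strategy is a predictable process $\pi$ with $\pi_i<1$, $\pi_i=0$ after the default of $i$, and $\int_0^T|\pi|^2dt<\infty$. Its wealth solves
\[
dX(t)=X(t-)\sum_{i=1}^n\pi_i(t)\{b_i(I(t),H(t))dt+\sigma_idW_i(t)-dH_i(t)\},\qquad X(0)=1.
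\]
We call $\pi$ and $X$ \emph{observable} if $\pi$ is $\FM$-predictable. A convex combination of wealth processes is a wealth process, and its portfolio is the wealth-weighted average of their portfolios. Fix the risk sensitivity $\theta>0$ and put
\[
\gamma=\frac\theta2,\qquad \beta=\frac1{1+\gamma}=\frac2{2+\theta}.
\]
Let $\JM$ and $\JF$ be the infima of $\Ex[X(T)^{-\gamma}]$ over observable and over $\mathbb F$-predictable strategies. The two values and the price of partial information are
\[
V^{\rm M}_n=-\gamma^{-1}\log\JM,\qquad V^{\rm F}_n=-\gamma^{-1}\log\JF,\qquad \Delta_n=V_n^{\rm F}-V_n^{\rm M}.
\]

The \emph{relative drift} of a positive process is its drift divided by its current value. If $\phi$ is a positive function on $S_H$, It\^o's formula shows that $X^{-\gamma}\phi(H)$ has relative drift $\sum_{i:H_i=0}G(\pi_i;b_i,\lambda_i,\sigma_i,v_i)$, where $v_i=\log(\phi(H^i)/\phi(H))$ and
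\begin{equation}\label{eq:G}
G(\pi;b,\lambda,\sigma,v)=-\gamma b\pi+\frac{\gamma(1+\gamma)}2\sigma^2\pi^2+\lambda\{(1-\pi)^{-\gamma}e^v-1\}.
\end{equation}
Let $g(b,\lambda,\sigma,v)$ be the minimum of $G$ over $\pi<1$. The minimizer $\hat\pi$ is unique and smooth in the parameters. The first-order condition and the envelope theorem give
\begin{equation}\label{eq:foc}
\ell:=b-(1+\gamma)\sigma^2\hat\pi=\lambda(1-\hat\pi)^{-1-\gamma}e^v,\qquad
\hat\lambda:=\partial_vg=\lambda(1-\hat\pi)^{-\gamma}e^v=(1-\hat\pi)\ell .
\end{equation}
Under ({\bf H}) we also have
\begin{equation}\label{eq:coercive}
G\ge c\pi^2+c(1-\pi)^{-\gamma}e^v-C.
\end{equation}
Hence $e^{Cnt}((1+X(t))/2)^{-\gamma}$ is a bounded submartingale for every wealth process $X$. Since holding cash is allowed, it follows that
\begin{equation}\label{eq:trivial}
0\le V_n^{\rm M}\le V_n^{\rm F}\le Cn .
\end{equation}

\begin{remark}
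If $|\mu_i(k)|\ge1/K$ for all $i,k$, then $V^{\rm F}_n\ge cn$. Indeed, for $\pi_i=c\,{\rm sgn}\,\mu_i(I(t-))$ and suitably small $c,c'$, the process $X^{-\gamma}e^{-c'(T-t)(n-D)}$ is a supermartingale. We also note that \cite{BLY2} imposes an additional martingale condition on strategies. For each $n$, the observable strategies constructed below take values in a compact subset of $(-\infty,1)^n$, so they satisfy that condition (see the proof of Proposition 6.2 there). Our bounds thus hold for the value function of \cite{BLY2} as well.
\end{remark}

\section{Paid inspections and change of measure}\label{sec:tools}

We first show that the investor can imitate someone who buys occasional reports on the regime.

\begin{definition}
An \emph{inspection plan} assigns to every finite word $\omega$ over $S_I$ an $\FM$-stopping time $s_\omega\in[0,T]\cup\{\infty\}$, a probability vector $\nu_\omega$ on $S_I$ and an observable strategy $\pi^\omega$. We require that $s_\emptyset=0$, that $s_{\omega k}\ge s_\omega$, and that all $\pi^\omega$ take values in one compact subset of $(-\infty,1)^n$. An inspector who has received the reports $\omega$ holds $\pi^\omega$ until $s_\omega$. She then receives the report $k=I(s_\omega)$, and her wealth is multiplied by $\nu_\omega(k)$. Her wealth net of these fees is denoted by $\tilde X$.
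\end{definition}

\begin{lemma}\label{lem:inspect}
Suppose that a plan makes finitely many inspections a.s. Then, for every event $\Omega'$,
\[
\inf_{X\ {\rm observable}}\Ex[X(T)^{-\gamma};\Omega']\le\Ex[\tilde X(T)^{-\gamma};\Omega'].
\]
\end{lemma}

\begin{proof}
For a word $\omega=k_1\cdots k_N$, let $\nu(\omega)=\prod_{i=1}^N\nu_{k_1\cdots k_{i-1}}(k_i)$. Let $X^\omega$ be the wealth of an investor who pays no fees, acts as if the reports were $k_1,\dots,k_N$, and keeps the last strategy until $T$. This process is observable. For $\delta\in(0,1)$, so is the wealth process
\[
X=\delta+(1-\delta)\sum_{\omega\in S_I^N}\nu(\omega)X^\omega .
\]
The sum commutes with stochastic integration because the portfolios are uniformly bounded.

Suppose that at most $N$ inspections occur. All words that extend the actual sequence of reports give the inspector's terminal wealth before fees, and their total weight is the product of her fee factors. Hence $X(T)\ge(1-\delta)\tilde X(T)$ on this event. On its complement, $X(T)\ge\delta$. Let $N\to\infty$ and then $\delta\to0$.
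\end{proof}

For the opposite bounds we change measure with a martingale density of the form $\hat X^{-\gamma}\phi(I,H)$ times a continuous process of finite variation. Here $\hat X$ is the wealth of the portfolio $\hat\pi$ that minimizes \eqref{eq:G} for each asset. By Girsanov's theorem, the new measure $\hP$ gives asset $i$ the drift $b_i-\gamma\sigma_i^2\hat\pi_i$ and the default intensity $\hat\lambda_i$. It multiplies the rate of a regime jump from $k$ to $j$ by $\phi(j,H)/\phi(k,H)$.

\begin{lemma}\label{lem:tilt}
{\rm(a)} For every strategy $\pi$ with wealth $X$, the processes
\[
X/\hat X\qquad\text{and}\qquad(X/\hat X)^{1/2}\exp\Big(\frac18\int_0^\cdot\sum_i\sigma_i^2(\pi_i-\hat\pi_i)^2dt\Big)
\]
are $\hP$-supermartingales.

{\rm(b)} Let $Y>0$ satisfy $\hE Y\le1$, let $s>0$, and let $\xi$ be integrable or bounded below. Then $\log\hE[Y^{-s}e^\xi]\ge\hE\xi$.
\end{lemma}

\begin{proof}
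The relative drift of $X/\hat X$ is
\[
\sum_i(\pi_i-\hat\pi_i)\{b_i-(1+\gamma)\sigma_i^2\hat\pi_i-\hat\lambda_i/(1-\hat\pi_i)\},
\]
which vanishes by \eqref{eq:foc}. So $X/\hat X$ is a positive local martingale. It\^o's formula for its square root gives the second claim in (a), because the jump terms are nonpositive by concavity. In (b) we may assume by truncation that $\xi$ is integrable. Then take expectations in $Y^{-s}e^{\xi-\hE\xi}\ge1+\xi-\hE\xi-s(Y-1)$.
\end{proof}

\section{The price of information under arbitrary contagion}\label{sec:general}

In this section the assets may be heterogeneous, and the intensities may depend on the default state in any way allowed by ({\bf H}). For real $N\ge3$, define
\[
\sm(N)=\max\Big\{2,\ \#\{k:p_k\ge1/N\},\ \sup_k\#\{j\ne k:q_{kj}\ge1/N\}\Big\},\qquad
\varepsilon(N)=\frac{\log(\sm(N)\log N)}{\log N}.
\]
The lower bound uses the following mixing condition.
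\begin{itemize}
\item[({\bf R})] The chain does not depend on $n$, and $0<K^{-1}p_j\le q_{kj}\le Kp_j$ for all $k\ne j$.
\end{itemize}
Every finite chain with positive initial probabilities and positive switching rates satisfies ({\bf R}) for some $K$.

\begin{theorem}\label{thm:A}
{\rm(i)} Under {\rm({\bf H})}, there is $C=C(K,\theta,T)$ such that
\[
\Delta_n\le Cn\sup_{N\ge n}\varepsilon(N),\qquad n\ge3 .
\]
{\rm(ii)} Let the chain satisfy {\rm({\bf R})}, and fix $\theta,T>0$. For all large $n$ there are coefficients $\mu_i,\lambda_i,\sigma_i$, satisfying {\rm({\bf H})} with a constant independent of $n$, such that
\[
\Delta_n\ge cn\,\varepsilon(n).
\]
The intensities can be chosen to depend on the default state only through the number of defaults.
\end{theorem}

\begin{corollary}\label{cor:A}
Let the chain satisfy {\rm({\bf R})}, and label its states so that $p_1\ge p_2\ge\cdots$. If $m<\infty$, the worst-case order of $\Delta_n$ over markets satisfying {\rm({\bf H})} is $n\log\log n/\log n$. If $m=\infty$, then $\Delta_n=o(n)$ for all sequences of such markets if and only if $j^ap_j\to0$ for every $a>0$.
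\end{corollary}

\begin{proof}
For a finite chain, $\sm$ is bounded. For $m=\infty$ and large $N$, the number $\sm(N)$ lies between $\#\{j:p_j\ge1/N\}$ and $\#\{j:p_j\ge1/(KN)\}$. The decay condition is therefore equivalent to $\varepsilon(N)\to0$. As $\sm$ is monotone, it is enough to test this limit along the integers.
\end{proof}

For example, under ({\bf R}) the worst-case order is $n\log\log n/\log n$ for geometric $p_j$. For $a>1$, it is $n(\log n)^{1/a-1}$ when $p_j\asymp e^{-(\log j)^a}$, and $n$ when $p_j\asymp j^{-a}$. Part (i) does not need ({\bf R}). For instance, it gives $O(n\log\log n/\log n)$ for every birth--death chain with bounded rates and a fixed starting state.

\subsection{A strategy without a filter}

We compare the investor with a fully informed investor who is penalized at every regime switch, and then remove the penalty by convexity.

Put $\bar\varepsilon=\sup_{N\ge n}\varepsilon(N)$ and $\alpha=16\gamma\bar\varepsilon$. By \eqref{eq:trivial}, we may assume that $n$ is large and that $\bar\varepsilon,\alpha\le1/2$. List the positive off-diagonal entries of row $k$ of $Q$ in decreasing order, and let $r_{kj}$ be the rank of $q_{kj}$. Let $r_k$ be the rank of $p_k$ among the positive initial probabilities. Define the penalties
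\[
A_{kj}=(r_{kj}\log n)^{4\gamma},\qquad A_k=(r_k\log n)^{4\gamma},\qquad
\mathcal A(t)=\prod_{s\le t:\ I(s)\ne I(s-)}A_{I(s-)I(s)} .
\]
For $N=n\vee q_{kj}^{-1}$ we have $r_{kj}\log n\le\sm(N)\log N\le N^{\bar\varepsilon}$. Hence $A_{kj}^{1/\alpha}\le N^{1/4}$, and $q_{kj}\le r_{kj}^{-2}$ whenever $q_{kj}<1/n$. It follows that
\begin{equation}\label{eq:rowsum}
\sum_{j\ne k}q_{kj}A_{kj}\le\sum_{j\ne k}q_{kj}A_{kj}^{1/\alpha}\le Kn^{1/4}+\sum_{r\ge1}r^{-3/2}\le Cn .
\end{equation}
The same argument bounds $\sum_kp_kA_k^{1/\alpha}$. Since $\mathcal A^{1/\alpha}$ has relative drift at most $Cn$, we get
\begin{equation}\label{eq:moment}
\Ex\big[(A_{I(0)}\mathcal A(T))^{1/\alpha}\big]\le e^{Cn}.
\end{equation}

The next lemma solves the penalized problem. Its proof is in Appendix~\ref{app}. Sums over $i$ run over the surviving assets.

\begin{lemma}\label{lem:ode}
Let $w_k(s,z)$ be the infimum of $\Ex_{k,z}[\mathcal A(s)X(s)^{-\gamma}]$ over $\mathbb F$-predictable strategies, for the initial state $(I,H)=(k,z)$. For fixed $n$, this function is bounded and bounded away from zero on $[0,T]\times S_I\times S_H$, and
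\begin{equation}\label{eq:ode}
\partial_sw_k=w_k\sum_ig(b_i,\lambda_i,\sigma_i,v_i^k)+\sum_{j\ne k}q_{kj}(A_{kj}w_j-w_k),\qquad v_i^k=\log\frac{w_k(s,z^i)}{w_k(s,z)} .
\end{equation}
The corresponding minimizers $\pi_i^k(s,z)$ of $G$ satisfy
\begin{equation}\label{eq:apriori}
\sum_i\big\{(\pi_i^k)^2+(1-\pi^k_i)^{-\gamma}e^{v_i^k}\big\}\le Cn .
\end{equation}
\end{lemma}

One default may change all the intensities, so we have no bound on $v_i^k$ that is uniform in $n$. The estimate \eqref{eq:apriori} takes its place.

\begin{proof}[Proof of Theorem~\ref{thm:A}(i)]
Let $\delta=1/\log n\le\bar\varepsilon$. Let $\Pi$ be the stochastic matrix with $\Pi_{kj}=1/(2r_{kj}^2)$ when $q_{kj}>0$, and with the remaining mass on the diagonal. Define probability vectors by $\nu_l(k)=(1-\delta)\sum_{i\ge0}\delta^i(\Pi^i)_{lk}$. Then
\[
\nu_l(l)\ge1-\delta,\qquad\nu_l(j)\ge\delta\,\Pi_{kj}\,\nu_l(k).
\]
Choose also a probability vector with $\nu_\emptyset(k)\ge1/(2r_k^2)$ whenever $p_k>0$.

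The inspector asks for a report at time zero, at each default, and at the points of an independent Poisson process of rate $C_0n$. If her last report is $l$, her next fee is given by $\nu_l$, and she holds
\[
\bar\pi^l=\sum_k\nu_l(k)\,\pi^k(T-t,H(t-)).
\]
By \eqref{eq:apriori}, in the Euclidean norm,
\begin{equation}\label{eq:barpi}
|\bar\pi^l|\le C\sqrt n,\qquad|\bar\pi^l-\pi^l|\le C\delta\sqrt n,\qquad1-\bar\pi_i^l\ge\nu_l(k)(1-\pi_i^k).
\end{equation}

Put $f(k,k)=1$ and $f(k,l)=2\nu_l(k)^{-2\gamma}$ for $k\ne l$. Only pairs with $\nu_l(k)>0$ occur as a regime and a last report. If $q_{kj}>0$ and $n$ is large, then
\[
f(j,l)\le2(4r_{kj}^2/\delta)^{2\gamma}f(k,l)\le A_{kj}f(k,l).
\]
Let $l(t)$ be the last report, and consider
\[
Y(t)=\tilde X(t)^{-\gamma}\,w_{I(t)}(T-t,H(t))\,f(I(t),l(t)).
\]
We bound its relative drift when $I(t)=k$ and $l(t)=l$. By \eqref{eq:ode}, the time derivative and the regime jumps together contribute at most $-\sum_ig_i$, where $g_i=g(b_i,\lambda_i,\sigma_i,v_i^k)$.

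Suppose that $k=l$. By \eqref{eq:barpi}, replacing $\pi^k$ by $\bar\pi^k$ changes the first two terms of \eqref{eq:G}, summed over $i$, by at most $C\delta n$. The default of $i$, with its fee, multiplies $Y$ by at most $(1-\delta)^{-2\gamma}(1-\pi_i^k)^{-\gamma}e^{v_i^k}$. By \eqref{eq:apriori}, trading and defaults therefore contribute at most $\sum_ig_i+C\delta n$. The Poisson inspections contribute at most $CC_0\delta n$. The total is at most $C(1+C_0)\delta n$.

Suppose that $k\ne l$. The first two terms of \eqref{eq:G} contribute at most $Cn$, and $-\sum_ig_i\le Cn$. The default of $i$ resets $f$ to $1$, so it multiplies $Y$ by at most
\[
\nu_l(k)^{-2\gamma}(1-\pi_i^k)^{-\gamma}e^{v_i^k}/f(k,l)\le(1-\pi_i^k)^{-\gamma}e^{v_i^k}.
\]
The defaults thus contribute at most $Cn$. A Poisson inspection multiplies $Y$ by at most $1/2$. The total is at most $Cn-C_0n/2$, and we fix $C_0$ to make it negative.

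We conclude that
\[
\Ex[\tilde X(T)^{-\gamma}]\le\Ex Y(T)\le e^{C\delta n}\sum_kp_kA_kw_k(T,0).
\]
Conditionally on the Poisson process, the inspector follows an inspection plan. Lemma~\ref{lem:inspect} therefore gives
\[
\JM\le e^{C\delta n}\,\Ex[A_{I(0)}\mathcal A(T)X(T)^{-\gamma}]
\]
for every full-information wealth process $X$. Take $X=(1-\alpha)X'+\alpha\ge(X')^{1-\alpha}$, apply H\"older's inequality and \eqref{eq:moment}, and minimize over $X'$. Together with \eqref{eq:trivial}, this yields
\[
\JM\le e^{C\delta n}(\JF)^{1-\alpha}e^{C\alpha n}\le\JF\,e^{Cn\bar\varepsilon}.\qedhere
\]
\end{proof}

\subsection{A contagion structure with a large price}

We now use the number of defaults as a clock. The intensities are chosen so that, under the relevant measure $\hP$, the regime switches about once every $\log n$ defaults. Each switch has an uncertain time and an uncertain destination, and the investor has to learn both.

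\begin{proof}[Proof of Theorem~\ref{thm:A}(ii)]
\emph{Step 1: the market.} Fix a state $j_0$. For large $n$, at least $\sm(n)$ states have $p_j\ge1/(Kn)$. Split those other than $j_0$ into dyadic classes according to the size of $p_j$. One class $\mathcal S$ has cardinality $M$ with $1\vee(c\,\sm(n)/\log n)\le M\le Kn$. Write $p(\mathcal S)=\sum_{j\in\mathcal S}p_j$.

Choose $M+1$ vectors in $\{-1,1\}^n$ with pairwise Hamming distances at least $n/4$. Independent uniform vectors have this property with probability tending to one. Assign one vector $\xi(j)$ to each $j\in\mathcal S$, and the remaining vector to all states outside $\mathcal S$.

Consider \eqref{eq:G} with $b=\pm1+l$, $\lambda=l$ and $\sigma=1$, and call its minimum $g_\pm(l,v)$. At $v=0$,
\[
G=\mp\gamma\pi+\tfrac12\gamma(1+\gamma)\pi^2+l\{(1-\pi)^{-\gamma}-1-\gamma\pi\}.
\]
The minimizer has sign $\pm$. The minimum tends to $-\gamma\beta/2$ as $l\to0$ and to $0$ as $l\to\infty$. Put $E_0=\gamma\beta/8$. By continuity, there are positive constants $l_0,l_1,v_0,c_0$ with the following property. For $|v|\le v_0$, the function $g_\pm(\cdot,v)$ takes every value in $[-2E_0,-E_0/2]$ on $[l_0,l_1]$, and $\pm\hat\pi\ge c_0$ on this interval.

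Let $L=\lceil4\log n/v_0\rceil$. Let $s(d)$ be the continuous $4L$-periodic function that equals $\log(n/(Lp(\mathcal S)))$ on $[0,L]$, equals $-\log(n/L)$ on $[2L,3L]$, and is affine on the two remaining intervals. Its values lie in $[-\log n,3\log n]$, so its slopes are at most $v_0$ in absolute value. Put $\phi_k(d)=e^{s(d)}$ for $k\in\mathcal S$, and $\phi_k(d)=1$ otherwise. The rates $\hat q_{kj}(d)=q_{kj}\phi_j(d)/\phi_k(d)$ satisfy
\begin{equation}\label{eq:qhat}
\sum_{j\ne k}\hat q_{kj}\le\frac{Cn}L\quad\text{for all }k,\qquad\hat q_{kj}\le\frac{Cn}{LM}\quad\text{for }k\notin\mathcal S,\ j\in\mathcal S .
\end{equation}

For a small constant $\kappa>0$, set $\sigma_i^2=\kappa$, $\mu_i(k)=\kappa\xi_i(k)$ and $\lambda_i(k,z)=\kappa\,l_{\xi_i(k)}(k,|z|)$. For $d<n/8$, the numbers $l_\pm(k,d)\in[l_0,l_1]$ are chosen so that
\begin{equation}\label{eq:eigen}
(n-d)\,\kappa\,g_\pm\Big(l_\pm(k,d),\log\frac{\phi_k(d+1)}{\phi_k(d)}\Big)+\sum_{j\ne k}(\hat q_{kj}(d)-q_{kj})=-\kappa E_0n .
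\end{equation}
This is possible for large $n$, because the sum is $o(n)$ uniformly in $k,d$. For $d\ge n/8$, put $l_\pm=l_0$. Assumption ({\bf H}) holds with a constant independent of $n$.

\emph{Step 2: reduction to an estimation problem.} Let $\tau=T\wedge\tau_{\lceil n/8\rceil}$. Let $\hat\pi$ consist of the minimizers in \eqref{eq:eigen} up to $\tau$, and let it vanish afterwards. By \eqref{eq:eigen},
\[
\frac{d\hP}{d\Px}=\hat X(\tau)^{-\gamma}e^{\kappa E_0n\tau}\frac{\phi_{I(\tau)}(D(\tau))}{\phi_{I(0)}(0)}
\]
defines a probability measure. Under $\hP$ and before $\tau$, the regime jumps with rates $\hat q$. The total default rate lies between $c\kappa n$ and $C\kappa n$, with $c,C$ independent of $\kappa$. By the Poisson tail bound, we can fix $\kappa\le1/(E_0T)$ so small that $\hP(\tau<T)\le e^{-n}$. From now on constants may depend on $\kappa$. We have
\[
\JF\le\Ex[\hat X(\tau)^{-\gamma}]\le n^4\,\hE[e^{-\kappa E_0n\tau}]\le2n^4e^{-\kappa E_0nT}.
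\]

For any wealth process $X$, on the other hand,
\[
\Ex[X(T)^{-\gamma}]\ge n^{-4}e^{-\kappa E_0nT}\,\hE[(X(T)/\hat X(\tau))^{-\gamma}].
\]
After $\tau$, the relative drift of $X^{1/2}$ is at most $Cn$. Lemma~\ref{lem:tilt}(a), applied up to $\tau$, therefore shows that
\[
Y=(X(T)/\hat X(\tau))^{1/2}\exp\Big(\frac\kappa8\int_0^\tau|\pi-\hat\pi|^2dt-Cn(T-\tau)\Big)
\]
has $\hE Y\le1$. Lemma~\ref{lem:tilt}(b) with $s=2\gamma$ now gives
\[
\Delta_n\ge c\inf_{\pi\ {\rm observable}}\hE\int_0^\tau|\pi-\hat\pi|^2dt-C\log n .
\]

Let $\hat p_j(t)=\hP(I(t)=j\,|\,\mathcal F^{\rm M}_t)$ and $\Sigma(t)=\sum_{j\in\mathcal S}\hat p_j(t)(1-\hat p_j(t))$. Before $\tau$, two distinct sign vectors differ on at least $n/8$ surviving assets. The corresponding values of $\hat\pi$ are then at squared distance at least $cn$. So the conditional variance of $\hat\pi(t)$ given $\mathcal F_t^{\rm M}$ is at least $cn\Sigma(t)$, and
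\begin{equation}\label{eq:mmse}
\Delta_n\ge cn\,\hE\int_0^\tau\Sigma(t)dt-C\log n .
\end{equation}

\emph{Step 3: the cost of one switch.} Before $\tau$, the filter $\hat p$ obeys the usual equation for diffusive and counting observations. This is the equation of \cite[Proposition 3.4]{BLY2} with the coefficients of $\hP$; the dependence of $\hat q$ on the observed process $D$ does not affect its derivation. We use three of its features.
\begin{itemize}
\item The drift of $\hat p_j$ is $\sum_{k\ne j}(\hat p_k\hat q_{kj}-\hat p_j\hat q_{jk})$.
\item The continuous martingale part of $\hat p_j$ has variance rate at most $Cn\hat p_j^2(1-\hat p_j)^2$.
\item A default multiplies $\hat p_j$ by the ratio of the intensity in regime $j$ to the filtered intensity. This ratio is at least $c$, and it differs from $1$ by at most $C(1-\hat p_j)$.
\end{itemize}

Put $\eta=1/(LM)$, $h=\log(1+LM)$ and $f(p)=\int_0^p\log\frac{1+\eta}{s+\eta}ds$. On $[0,1]$,
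\[
0\le f'(p)\le h(1-p),\qquad f'(p)\ge h-p/\eta,\qquad|f''(p)|\le1/p .
\]
We bound the drift of $f(\hat p_j)$ from below for $j\in\mathcal S$. The second-order and jump corrections are at least $-Cn\hat p_j(1-\hat p_j)$. So is the contribution of the outflow from $j$, by \eqref{eq:qhat} and $h\le CL$. The inflow from $\mathcal S$ contributes a nonnegative amount. The inflow from outside, $\iota_j=\sum_{k\notin\mathcal S}\hat p_k\hat q_{kj}$, is at most $Cn\eta(1-\hat p_j)$. It thus contributes at least $h\iota_j-Cn\hat p_j(1-\hat p_j)$.

Let $N_{\rm in}$ be the number of entrances of $I$ into $\mathcal S$ up to $\tau$, so that $\hE N_{\rm in}=\hE\int_0^\tau\sum_{j\in\mathcal S}\iota_jdt$. Since $0\le\sum_{j\in\mathcal S}f(\hat p_j)\le h$, Dynkin's formula gives
\begin{equation}\label{eq:entropy}
h(\hE N_{\rm in}-1)\le Cn\,\hE\int_0^\tau\Sigma(t)dt .
\end{equation}

\emph{Step 4: the number of switches.} While $s(D)$ is on its upper plateau, the regime enters $\mathcal S$ from any outside state at rate at least $cn/L$. On the lower plateau it leaves $\mathcal S$ for $j_0$ at rate at least $cn/L$. Defaults occur at rate at most $Cn$. Hence the probability that a given period of $4L$ defaults is completed by time $\tau$ with no crossing between $\mathcal S$ and its complement is at most $(1-c/L)^L\le e^{-c}$.

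For a small $c'>0$, the first $\lfloor c'n/L\rfloor$ periods are completed by $\tau$ with probability tending to one. The expected number of crossings is therefore at least $cn/L$. Entrances and exits alternate, so $\hE N_{\rm in}\ge cn/L$ as well. Finally, $h\ge c\log(\sm(n)\log n)$. The result follows from \eqref{eq:mmse} and \eqref{eq:entropy}.
\end{proof}

\section{Homogeneous pools with mean-field contagion}\label{sec:mf}

The intensities just constructed vary on the scale of $\log n$ defaults. We now let them vary on the scale of $n$ defaults, and we study each individual market.
\begin{itemize}
\item[({\bf M})] We have $m<\infty$, $p_k>0$, and $q_{kj}>0$ for $k\ne j$. The coefficients are $\sigma_i=\sigma$, $\mu_i(k)=\mu_k$ and $\lambda_i(k,z)=\lambda_k(|z|/n)$, with positive $\lambda_k\in C^1([0,1])$. For each $y$, the pairs $(\mu_k,\lambda_k(y))$, $k\in S_I$, are distinct. None of these data depends on $n$.
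\end{itemize}

\subsection{The limit problem and the critical exponent}

Put $b_k(y)=\mu_k+\lambda_k(y)$ and
\[
\Hc_k(y,v)=(1-y)\,g(b_k(y),\lambda_k(y),\sigma,v).
\]
Let $\pi_k,\ell_k,\hat\lambda_k$ be the corresponding quantities in \eqref{eq:foc}, as functions of $(y,v)$. For $y<1$, the function $\Hc_k(y,\cdot)$ increases strictly from a finite limit $\Hc_k(y,-\infty)$ to $+\infty$. Let $x\in(0,1)$ and
\[
E>\underline E(x):=\max_k\max_{y\le x}\Hc_k(y,-\infty).
\]
For $y\le x$, let $v_k(y,E)$ be the solution of $\Hc_k(y,v)=E$. Define
\begin{equation}\label{eq:u}
v(y,E)=\min_kv_k(y,E),\qquad U(x)=\min_{E>\underline E(x)}\Big\{ET-\int_0^xv(y,E)dy\Big\},\qquad u=\max_{0<x<1}U(x).
\end{equation}
The variable $x$ is the terminal fraction of defaults, and $E$ is a multiplier for the time needed to reach it. Lemma~\ref{lem:limit} below shows that the minimizer $E(x)$ is unique and that the set $\mathcal M$ of maximizers is nonempty.

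Once $x$ is fixed, we write $v(y)=v(y,E(x))$, evaluate all coefficients at $(y,v(y))$, and put
\[
\zeta_k(y)=E(x)-\Hc_k(y,v(y))\ge0,\qquad y\in[0,x].
\]
Regime $k$ is \emph{worst at $y$} if $\zeta_k(y)=0$. At least one regime is worst at each $y$. The following transversality condition says that the worst regime changes only by simple crossings. It holds trivially if there are no ties.
\begin{itemize}
\item[({\bf T})] For every $x\in\mathcal M$, the worst regime is unique at $y=0$ and at $y=x$. At each $y\in(0,x)$ at most two regimes are worst, and if $k\ne j$ both are, then $\partial_yv_k(y,E(x))\ne\partial_yv_j(y,E(x))$.
\end{itemize}
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:limit}
Let {\rm({\bf M})} hold.
\begin{itemize}
\item[{\rm(a)}] The minimizer $E(x)$ exists, is unique, and is continuous on $(0,1)$.
\item[{\rm(b)}] There are $0<x_0<x_1<1$ such that $v(y,E(x))<0$ for $y\le x\le x_0$, and $E(x)>0$ for $x\ge x_1$.
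\item[{\rm(c)}] The set $\mathcal M$ is nonempty and compact, and $v(x,E(x))=0$ for $x\in\mathcal M$.
\item[{\rm(d)}] For $x\in\mathcal M$ and $\delta>0$, there is a step function $k:[0,x]\to S_I$ with
\begin{equation}\label{eq:schedule}
\zeta_{k(y)}(y)\le\delta\quad\text{on }[0,x],\qquad\Big|\int_0^x\frac{dy}{\partial_v\Hc_{k(y)}(y,v(y))}-T\Big|\le\delta .
\end{equation}
Under {\rm({\bf T})}, this also holds with $\delta=0$.
\end{itemize}
\end{lemma}

For $j\ne k$, define a function of $a$, depending also on $(y,v)$, by
\begin{equation}\label{eq:psi}
\psi_{kj}(a)=\frac{a(a-1)}{2\sigma^2}(b_j-b_k)^2-a\gamma\pi_k(b_j-b_k)-a(\lambda_j-\lambda_k)+\hat\lambda_k\Big\{\Big(\frac{\lambda_j}{\lambda_k}\Big)^a-1\Big\}.
\end{equation}
This is the growth rate, per surviving asset, of the $a$-th moment of the likelihood ratio of $j$ against $k$, under the measure $\hP$ associated with regime $k$.

\begin{lemma}\label{lem:psi}
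Under {\rm({\bf M})}, we have $\psi_{kj}(0)=0$, $\psi_{kj}''>0$ and
\[
\psi_{kj}(\beta)=\beta\,\frac{\Hc_j-\Hc_k}{1-y}-\frac{\beta(1-\beta)}{2\sigma^2}(\ell_j-\ell_k)^2-(1-\pi_j)\big\{(1-\beta)\ell_k+\beta\ell_j-\ell_k^{1-\beta}\ell_j^\beta\big\}.
\]
In particular, $(1-y)\psi_{kj}(\beta)\le\beta(\zeta_k-\zeta_j)$.
\end{lemma}

Let $a_*$ be the largest $a\in(0,1]$ such that $\psi_{kj}(a)\le0$ for all $x\in\mathcal M$, all $y\le x$, all $k$ worst at $y$, and all $j\ne k$. Lemma~\ref{lem:psi} shows that $a_*\ge\beta$. We can now state the main result of this section.

\begin{theorem}\label{thm:B}
Let {\rm({\bf M})} hold, and let $u$ be given by \eqref{eq:u}.
\begin{itemize}
\item[{\rm(i)}] Both $V_n^{\rm M}/n$ and $V_n^{\rm F}/n$ converge to $-2u/\theta$.
\item[{\rm(ii)}] If {\rm({\bf T})} also holds, then $V^{\rm F}_n=-2nu/\theta+O(\log n)$ and
\[
\lim_{n\to\infty}\frac{\log(1+\Delta_n)}{\log n}=(1-2a_*)^+ .
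\]
If in addition $a_*>1/2$, then $\Delta_n=O(\log n)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:B}
Fix $T>0$ and consider markets satisfying {\rm({\bf M})} and {\rm({\bf T})}. If $\theta<2$, then $\Delta_n=O(\log n)$. If $\theta=2$, then $\Delta_n\le n^{o(1)}$. If $\theta>2$, the supremum of $(1-2a_*)^+$ over these markets is $(\theta-2)/(\theta+2)$.
\end{corollary}

The exponent has a simple interpretation. An excursion of length about $1/n$ away from the worst regime needs two jumps, so it has probability about $n^{-2}$. Under $\hP$, misleading evidence of strength $n^2$ appears about $n^{1-2a_*}$ times, and each appearance costs a constant. The proof turns this picture into matching bounds.

\subsection{The filter relative to a reference regime}

Write $y(t)=D(t)/n$. Let $\sk(t)$ be a piecewise constant $\FM$-adapted process with values in $S_I$. Let $\Px^\sk\sim\Px$ be the measure under which the assets have the coefficients of regime $\sk(t-)$, with Brownian motions $W_i^\sk$, and $I$ is an independent chain with generator $Q$. By the Kallianpur--Striebel formula,
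\begin{equation}\label{eq:bayes}
\Ex[\xi\,;I(\varsigma)=j]=\Ex^\sk[\xi\rho_j(\varsigma)]
\end{equation}
for $\FM$-stopping times $\varsigma\le T$ and $\mathcal F^{\rm M}_\varsigma$-measurable $\xi\ge0$. Here $\rho$ starts at the initial law and solves the Zakai equation
\begin{equation}\label{eq:zakai}
\begin{aligned}
d\rho_j&=\sum_lq_{lj}\rho_l\,dt+\rho_j(t-)\,d\Lambda_j,\\
d\Lambda_j&=\sum_{i:H_i(t-)=0}\Big\{\frac{b_j-b_\sk}\sigma dW_i^\sk+\Big(\frac{\lambda_j}{\lambda_\sk}-1\Big)(dH_i-\lambda_\sk dt)\Big\},
\end{aligned}
\end{equation}
with coefficients evaluated at $t-$.

Given a bounded function $v(y)$, put $\phi(d)=\exp\sum_{i<d}v(i/n)$. Let $\hat X$ be the wealth obtained by holding $\pi_\sk(y,v(y))$ in each surviving asset. Then
\begin{equation}\label{eq:Z}
Z(t)=\hat X(t)^{-\gamma}\phi(D(t))\exp\Big(-n\int_0^t\Hc_{\sk(s)}\big(y(s),v(y(s))\big)ds\Big)
\end{equation}
is a $\Px^\sk$-martingale. It defines a measure $\hP$ as in Section~\ref{sec:tools}.

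While $\sk=k$, put $R_j=\rho_j/\rho_k$ and $\bar R=\sum_jR_j$. Since $d\Lambda_k=0$,
\begin{equation}\label{eq:R}
d\log\rho_k=\sum_lq_{lk}R_l\,dt,\qquad dR_j=R_j(t-)d\Lambda_j+\Big\{\sum_lq_{lj}R_l-R_j\sum_lq_{lk}R_l\Big\}dt .
\end{equation}
Let $S=R_j+S'$, where $S'$ is a linear combination of $R_1,\dots,R_m$ with nonnegative constant coefficients. The $d\Lambda$ part of $dS/S$ is a convex combination of the $d\Lambda_l$, with weight at least $1-S'/S$ on $d\Lambda_j$. Hence a default multiplies $S$ by a factor in $[c,C]$. By It\^o's formula, for $a\in[0,1]$ the $d\Lambda$ terms contribute
\begin{equation}\label{eq:power}
nS^a\{(1-y)\psi_{kj}(a)+O(S'/S)\}
\end{equation}
to the $\hP$-drift of $S^a$.

\subsection{Construction of nearly optimal strategies}

Fix $x=d/n$ in a given compact subset of $(0,1)$, and write $E=E(x)$ and $\tau=T\wedge\tau_{d+1}$. The functions $v$ and $\zeta_k$ are bounded and Lipschitz on $[0,x]$, uniformly in $x$. We extend them as constants to the right of $x$. Let $\zeta_{(2)}(y)$ be the second smallest of the numbers $\zeta_k(y)$, counted with multiplicity.

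By Lemma~\ref{lem:psi} and strict convexity, $\psi_{kj}(\beta/2)\le\psi_{kj}(\beta)/2-c$. Therefore
\begin{equation}\label{eq:half}
(1-y)\psi_{kj}(\beta/2)-\zeta_k(y)\le-c\qquad\text{for all }y\le x,\ k\ne j .
\end{equation}

\begin{proposition}\label{prop:upper}
Let {\rm({\bf M})} hold. Let $a\in[\beta/2,1/2]$ and $\zeta_0>0$ satisfy
\begin{equation}\label{eq:negative}
(1-y)\psi_{kj}(a)-\zeta_k(y)\le-\zeta_0\qquad\text{whenever }y\le x,\ j\ne k,\ \zeta_k(y)\le2\zeta_0 .
\end{equation}
There are constants $M,C,n_0$, depending on $a$ and $\zeta_0$ but not on $x$, with the following property. Put $h=Mn^{-a}$ and $\omega(y)=h^2/(h+\zeta_{(2)}(y))$. For $n\ge n_0$ there is a plan that makes finitely many inspections, holds cash after $\tau$, and satisfies
\begin{equation}\label{eq:upper}
\Ex\big[\tilde X(T)^{-\gamma}e^{-nE\tau}\phi(D(\tau))\big]\le Cn\exp\Big(C\sum_{i=0}^d\omega(i/n)\Big).
\end{equation}
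\end{proposition}

\begin{proof}
\emph{Step 1: the plan.} Define the weights $c_k(y)=(1+\zeta_k(y)/h)^{-1/a}\le1$. For large $n$, we have $(nc_k)^{-a}=(h+\zeta_k)/M\le C/M$. Thus
\[
1/(nc_k)\le\vartheta:=(C/M)^{1/a},
\]
and $\vartheta$ is small when $M$ is large. Let $a_k(y)$ equal $a$ where $\zeta_k\le\zeta_0$, equal $\beta/2$ where $\zeta_k\ge2\zeta_0$, and be affine in $\zeta_k$ in between. By \eqref{eq:half}, \eqref{eq:negative} and convexity, there is $c_0>0$ such that
\begin{equation}\label{eq:neg2}
(1-y)\psi_{kj}(a_k(y))-\zeta_k(y)\le-c_0\qquad\text{for all }y\le x,\ k\ne j .
\end{equation}

Every inspection multiplies wealth by $1/m$. After a report $k$, the inspector holds $\pi_k(y,v(y))$ in each surviving asset. She restarts \eqref{eq:zakai} with $\sk\equiv k$ from the unit mass at $k$, and she monitors
\[
r_j=\frac{c_j(y)}{c_k(y)}\Big(R_j+\frac{\bar R}n\Big),\qquad j\ne k .
\]
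An \emph{alarm} occurs when some $r_j$ reaches or exceeds $1$. If this happens before $\tau$, she inspects again and starts a new cycle.

At the start of a cycle, $r_j\le\vartheta$. Throughout the cycle, including its last instant, $n^{-2}\le r_j\le C_1$, where $C_1$ does not depend on $M$ once $n$ is large. Put $B=2m^\gamma(1+mC_1)$ and
\[
\Phi=c_k(y)\Big(1+B\sum_{j\ne k}r_j^{a_k(y)}\Big).
\]
For large $M$, we have $\Phi\le2c_k$ at the start of a cycle.

\emph{Step 2: the drift within a cycle.} Let $X$ be the wealth before fees. Under $\Px^k$, write the drift of $X^{-\gamma}e^{-nEt}\phi(D)\rho_k\Phi$ as $nX^{-\gamma}e^{-nEt}\phi(D)\rho_k\,\mathcal L$. By \eqref{eq:Z} and \eqref{eq:R},
\[
\mathcal L=\Big(-\zeta_k+\frac1n\sum_lq_{lk}R_l\Big)\Phi+\frac1n\,(\hP\text{-drift of }\Phi).
\]
We claim that, for large $M$ and then large $n$,
\begin{equation}\label{eq:L}
\mathcal L\le c_k(y)\,\omega(y)\qquad\text{before the alarm.}
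\end{equation}
Write $\Sigma=\sum_{j\ne k}r_j^{a_k}$. In the next three estimates, $C$ does not depend on $M$.

First, $R_l/n\le r_lc_k/(nc_l)\le\vartheta r_l$ for $l\ne k$, and $\Phi\le CBc_k$. Hence
\[
\frac1n\sum_lq_{lk}R_l\,\Phi\le C\vartheta Bc_k\Sigma .
\]

Second, freeze $y$ in the weights and exponents, and apply \eqref{eq:power} to $S=R_j+\bar R/n$. By \eqref{eq:R}, the remaining drift of $S$ is at most $C\bar R$. Since $S^{a_k-1}\bar R/n\le(\bar R/n)^{a_k}$, the drift of $r_j^{a_k}$, divided by $n$, is at most
\[
(1-y)\psi_{kj}(a_k)r_j^{a_k}+C\Big(\frac{c_j\bar R}{nc_k}\Big)^{a_k}
\le(1-y)\psi_{kj}(a_k)r_j^{a_k}+C\Big(\frac{c_j}{nc_k}\Big)^{a_k}+C\vartheta^{\beta/2}\Sigma .
\]
Here we used $c_jR_l/(nc_k)\le\vartheta r_l$ for $l\ne k$.

Third, consider the change of $y$ at a default. It changes $\log c_j$ by at most $C/(n(h+\zeta_j))$, and $a_k$ by at most $C/n$. So it multiplies each term $c_kr_j^{a_k}$ by $1+o(1)$. Since $a\le1/2$, we have $1/n\le h^2/M^2$, and the relative change of the term $c_k$ is at most $CM^{-2}h^2/(h+\zeta_k)$. This is at most $CM^{-2}\omega(y)$ unless $k$ is the only worst regime at $y$. In that case either $k$ is still worst at $y+1/n$, and $c_k$ does not change, or another regime is worst there. The latter forces $\zeta_{(2)}(y)\le C/n\le h$, hence $\omega(y)\ge h/2$. The bound $CM^{-2}\omega(y)$ thus holds in all cases.

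Combining the three estimates with \eqref{eq:neg2}, we obtain
\[
\frac{\mathcal L}{c_k}\le B\Sigma\{-c_0+C\vartheta^{\beta/2}+o(1)\}-\zeta_k+\frac{C\omega}{M^2}+CB\sum_{j\ne k}\Big(\frac{c_j}{nc_k}\Big)^{a_k}.
\]
If $\zeta_k>\zeta_0$, each term of the last sum is at most $\vartheta^{\beta/2}\zeta_k/\zeta_0$. Otherwise $a_k=a$, and
\[
\Big(\frac{c_j}{nc_k}\Big)^a=\frac hM\,\frac{h+\zeta_k}{h+\zeta_j}\le\frac4M(\zeta_k+\omega).
\]
To check this inequality, treat $\zeta_k\ge h$ and $\zeta_k<h$ separately, and use $\zeta_j+\zeta_k\ge\zeta_{(2)}$. Taking $M$ large proves \eqref{eq:L}.

Now replace $\phi$ by $\phi^\sharp(i)=\phi(i)\exp(-C_2\sum_{l<i}\omega(l/n))$. Under $\hP$, defaults occur at rate at least $cn$ before $\tau$, and $\Phi$ is at least $c_k(y)/2$ after a default. As $\omega\le h\to0$, the replacement lowers $\mathcal L$ by at least $cC_2c_k\omega$. For a large $C_2$, the process $X^{-\gamma}e^{-nEt}\phi^\sharp(D)\rho_k\Phi$ is therefore a $\Px^k$-supermartingale during the cycle.

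\emph{Step 3: joining the cycles.} Let a cycle start at time $s$ and end at $\varsigma\le\tau$. Put $\chi=2m^\gamma$ if $\varsigma<\tau$, and $\chi=1$ otherwise. By the choice of $B$, at time $\varsigma$ we have
\[
\chi\sum_j\rho_jc_j\le\chi\rho_kc_k\Big(1+\sum_{j\ne k}r_j\Big)\le\rho_k\Phi .
\]
Let $\Gamma(t)=X(t)^{-\gamma}e^{-nEt}\phi^\sharp(D(t))c_{I(t)}(y(t))$. Step 2, the strong Markov property and \eqref{eq:bayes} give
\[
\Ex[\chi\Gamma(\varsigma)\,|\,\mathcal F_s]\le2\Gamma(s).
\]

Let $s_0=0$, let $s_l$ be the time of the $l$-th alarm, and let $N$ be the number of alarms before $\tau$. The sequence that equals $2m^{\gamma l}\Gamma(s_l)$ for $l\le N$ and $m^{\gamma N}\Gamma(\tau)$ for $l>N$ is thus a nonnegative supermartingale. It is a.s. bounded, while almost every path of $\Gamma$ is bounded away from zero. Hence $N<\infty$ a.s., and Fatou's lemma gives $\Ex[m^{\gamma N}\Gamma(\tau)]\le2$. Since $\tilde X(T)=m^{-N-1}X(\tau)$ and $c_k\ge1/n$, this proves \eqref{eq:upper}.
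\end{proof}

\subsection{Bounds valid for all strategies}

Fix $x\in\mathcal M$ and a step function $k(\cdot)$ satisfying \eqref{eq:schedule} with $\delta\in[0,1]$. Extend $k(\cdot)$ and $v(\cdot)$ as constants to $[x,1]$, so that $v=0$ there. In this subsection $\sk(t)=k(y(t))$.

\begin{lemma}\label{lem:lower}
Let $\mathbb G$ be $\FM$ or $\mathbb F$, and let $J$ be $\JM$ or $\JF$ accordingly. Let $\Px^\dagger\sim\Px$ be a measure under which the assets have, relative to $\mathbb G$, the coefficients of regime $\sk(t-)$. Put $d\hP=Z(T)d\Px^\dagger$ and $\Theta=\frac{d\Px}{d\Px^\dagger}|_{\mathcal G_T}$, and assume that $\log\Theta$ is $\hP$-integrable. Then, for large $n$,
\[
\log J\ge nu-C(1+n\delta)+\hE\log\Theta,
\]
where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
For every $\mathbb G$-predictable strategy,
\[
\Ex[X(T)^{-\gamma}]=\hE\big[(X(T)/\hat X(T))^{-\gamma}\,\Theta\,e^{\xi}\big],\qquad
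\xi=n\int_0^T\Hc_{\sk(t)}\big(y(t),v(y(t))\big)dt-\log\phi(D(T)).
\]
By Lemma~\ref{lem:tilt}, it suffices to show that $\hE\xi\ge nu-C(1+n\delta)$.

Let $d=\lceil nx\rceil$. We have $\Hc_{k(y)}(y,v(y))\ge E(x)-\delta-C(y-x)^+$ and $|v(y)|\le C(x-y)^+$. Therefore
\begin{equation}\label{eq:xi}
\xi\ge nu-C(1+n\delta)-C\int_0^T(D(t)-d)^+dt-\frac Cn\big((d-D(T))^+\big)^2 .
\end{equation}
Under $\hP$, the process $D$ is a pure birth process with rate $n\,\partial_v\Hc_{k(y)}(y,v(y))$; we continue it beyond $T$. Thus $\tau_d$ is a sum of independent exponential variables. Its variance is $O(1/n)$, and by \eqref{eq:schedule} its mean is within $\delta+O(1/n)$ of $T$. So $\hE(\tau_d-T)^2\le C(1/n+\delta^2)$ for large $n$.

The birth rate is at most $Cn$. This gives
\[
\hE\int_0^T(D(t)-d)^+dt\le Cn\,\hE(\tau_d-T)^2,\qquad(d-D(T))^+\le Cn\,\hE[(\tau_d-T)^+\,|\,D(T)].
\]
Take expectations in \eqref{eq:xi} and use Jensen's inequality for the last term.
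\end{proof}

\begin{proposition}\label{prop:lower}
Let {\rm({\bf M})} hold.
\begin{itemize}
\item[{\rm(a)}] We have $\liminf_nn^{-1}\log\JF\ge u$. Under {\rm({\bf T})}, $\log\JF\ge nu-C\log n$.
\item[{\rm(b)}] Under {\rm({\bf T})}, for every $a\in(a_*,1)$ we have $\log\JM\ge nu+cn^{1-2a}-C\log n$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Apply Lemma~\ref{lem:lower} with $\mathbb G=\mathbb F$. Under $\Px^\dagger$, let $I$ keep its initial law and jump from $l$ to $j$ at the accelerated rate $nq_{lj}$ if $j=\sk(t-)$, and at rate $q_{lj}$ otherwise. These rates are the same under $\hP$.

Let $N$ be the number of accelerated jumps, and let $T'$ be the time spent in $\{I\ne\sk\}$. Each accelerated jump ends a visit to this set. Each visit begins at time zero, at a change of $\sk$, or at an unaccelerated jump. Hence $cn\,\hE T'\le\hE N\le C_\delta$, where $C_\delta$ depends on the number of steps of $k(\cdot)$. The part of $\log\Theta$ that comes from the chain is at least $-N\log n$. The part that comes from the assets has $\hP$-mean at least $-Cn\,\hE T'$. Consequently,
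\[
\log\JF\ge nu-Cn\delta-C_\delta\log n .
\]
Here $\delta>0$ is arbitrary, and $\delta=0$ is allowed under ({\bf T}).

(b) By the definition of $a_*$, there are $x\in\mathcal M$, a point $y\le x$, a regime $k$ worst at $y$ and $j\ne k$ with $\psi_{kj}(a)>0$. By ({\bf T}) and continuity, there is a nondegenerate closed interval $\mathcal I\subset(0,x)$ on which $k$ is the only worst regime and $(1-y)\psi_{kj}(a)\ge2c_0>0$. Apply Lemma~\ref{lem:lower} for this $x$, with $\delta=0$, $\mathbb G=\FM$ and $\Px^\dagger=\Px^\sk$. Then $\Theta=\sum_l\rho_l(T)\ge\rho_{\sk(T)}(T)$.

We first control the changes of $\sk$. For any $l$, the process $P_l=\sum_i\rho_i/\rho_l$ has $\hP$-drift at most $CnP_l-cP_l(P_l-1)\le Cn^2$, by \eqref{eq:zakai}. Thus $\hE P_l(\varsigma)\le Cn^2$ for all stopping times $\varsigma\le T$. By Jensen's inequality, each change of $\sk$ lowers $\log\rho_\sk$ by at most $C\log n$ in mean. The number of changes is bounded. With $r=n^{-1}\sum_{l\ne\sk}R_l$, the first equation in \eqref{eq:R} now gives
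\begin{equation}\label{eq:lyap}
\hE\log\Theta\ge cn\,\hE\int_0^Tr(t)dt-C\log n .
\end{equation}

While $y(t)\in\mathcal I$, let $S=R_j/n+\eta$, where $\eta=1/(Mn^2)$ and $M$ is a large constant. Let $f$ be smooth and nondecreasing on $(0,\infty)$, equal to $s^a$ on $(0,1]$, and constant on $[2,\infty)$. Choose $s_0>0$ so small that $S$ cannot jump from $(0,s_0]$ above $1$. By \eqref{eq:R}, the part of the drift of $S$ that comes from $Q$ is at least $n(q_{kj}M\eta-KS/n-KSr)$.

If $S\le s_0$, then \eqref{eq:power} shows that the drift of $f(S)$, divided by $n$, is at least
\[
S^a(2c_0-C\eta/S)+aS^{a-1}(q_{kj}M\eta-KS/n-KSr)\ge c_0\eta^a-Cr,
\]
provided that $M$ and $n$ are large. If $S>s_0$, the same quantity is at least $-C(1+r)$, and $r\ge s_0/2$. So the lower bound $c_0\eta^a-Cr$ holds in both cases.

Under $\hP$, the entrance and exit times of $y(t)$ for $\mathcal I$ converge in probability to two distinct points of $(0,T)$. The expected time spent in $\mathcal I$ before $T$ is therefore at least $c$. Since $f$ is bounded, Dynkin's formula over this time interval gives
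\[
n\,\hE\int_0^Tr(t)dt\ge cn\eta^a-C\ge cn^{1-2a}-C .
\]
Insert this in \eqref{eq:lyap}.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $d_0=\lfloor nx_0\rfloor$ and $d_1=\lceil nx_1\rceil$. Partition the sample space into the events
\[
\Omega_{d_0}=\{D(T)\le d_0\},\qquad\Omega_d=\{D(T)=d\}\quad(d_0<d<d_1),\qquad\Omega_{d_1}=\{D(T)\ge d_1\}.
\]
For each $d$, use the objects $E,\phi,\tau$ associated with $x=d/n$. Then
\begin{equation}\label{eq:event}
e^{-nE\tau}\phi(D(\tau))\ge c\,e^{-nU(d/n)}\qquad\text{on }\Omega_d .
\end{equation}
For $d_0<d<d_1$ this is a Riemann sum estimate. For $d_0$ we also use $v<0$, and for $d_1$ we use $E>0$, as given by Lemma~\ref{lem:limit}(b). If $X$ is the average of wealth processes $X_d$, $d_0\le d\le d_1$, then
\begin{equation}\label{eq:average}
\Ex[X(T)^{-\gamma}]\le n^{1+\gamma}\max_d\Ex[X_d(T)^{-\gamma};\Omega_d].
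\end{equation}

Under full information, let $X_d$ hold $\pi_{I(t-)}(y,v(y))$ until $\tau$, and cash afterwards. Up to $\tau$, the process $X_d^{-\gamma}e^{-nEt}\phi(D)$ has relative drift $-n\zeta_I\le0$. By \eqref{eq:event} and \eqref{eq:average},
\begin{equation}\label{eq:JF}
\log\JF\le nu+C\log n .
\end{equation}

Under partial information, we obtain $X_d$ from Proposition~\ref{prop:upper} and Lemma~\ref{lem:inspect}. This gives
\begin{equation}\label{eq:JM}
\log\JM\le C\log n+\max_d\Big\{nU(d/n)+C\sum_{i=0}^d\omega(i/n)\Big\},
\end{equation}
where $\omega$ depends on $d$ and on the exponent chosen for $d$. By \eqref{eq:half}, the exponent $\beta/2$ is always allowed, and then the sum is at most $nh=o(n)$. Together with Proposition~\ref{prop:lower}(a) and $\JF\le\JM$, this proves (i).

Now assume ({\bf T}). The expansion of $V_n^{\rm F}$ follows from \eqref{eq:JF} and Proposition~\ref{prop:lower}(a). Let $a\in[\beta/2,1/2]$ with $a<a_*$. By strict convexity, $\psi_{kj}(a)<0$ whenever $x\in\mathcal M$ and $k$ is worst. By compactness, \eqref{eq:negative} then holds with a single $\zeta_0$ for all $x$ in a neighborhood of $\mathcal M$.

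The functions $v_k(\cdot,E(x))$ depend continuously on $x$ in the $C^1$ norm, and $\zeta_k$ is comparable to $v_k-v$. After shrinking the neighborhood, ({\bf T}) therefore implies that the number of ties is bounded and that $\zeta_{(2)}(y)$ is at least $c$ times the distance from $y$ to the nearest tie. If there is no tie, then $\zeta_{(2)}\ge c$. For $d/n$ in this neighborhood, it follows that
\[
\sum_{i=0}^d\omega(i/n)\le Ch+Cnh^2\log n\le Cn^{1-2a}\log n .
\]
For the other values of $d$ we have $U(d/n)\le u-c$, and we use the exponent $\beta/2$. Thus \eqref{eq:JM} yields
\[
\Delta_n\le Cn^{1-2a}\log n .
\]
If $a_*>1/2$, take $a=1/2$. Otherwise let $a\uparrow a_*$. Finally, if $a_*<1/2$, then Proposition~\ref{prop:lower}(b) and \eqref{eq:JF} give $\Delta_n\ge cn^{1-2a}$ for every $a\in(a_*,1/2)$ and all large $n$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
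The upper bounds follow from $a_*\ge\beta$ and $1-2\beta=(\theta-2)/(\theta+2)$. Given $a\in(\beta,1)$, it remains to find a market satisfying ({\bf M}) and ({\bf T}) with $a_*<a$.

For $\pi<1$, put $\lambda(\pi)=(1-\pi)^{1+\gamma}$ and $b(\pi)=1+(1+\gamma)\pi$. For these coefficients with $\sigma=1$ and $v=0$, equation \eqref{eq:foc} gives $\hat\pi=\pi$ and $\ell=1$. Moreover,
\[
g=1-(1-\pi)^{1+\gamma}-(1+\gamma)\pi-\tfrac12\gamma(1+\gamma)\pi^2 .
\]
This function is strictly concave with its maximum at $0$, so it takes the same value at some $\pi_1<0<\pi_2<1$. For the two corresponding regimes, Lemma~\ref{lem:psi} gives $\psi_{12}(\beta)=0$, and hence $\psi_{12}(a)>0$. Increase $\pi_2$ slightly. Then regime $1$ has the strictly larger value of $g$, and still $\psi_{12}(a)>0$.

Set $\mu_k=b(\pi_k)-\lambda(\pi_k)$ and $\lambda_k(y)=(1+y)\lambda(\pi_k)$ for $k=1,2$, with any positive initial probabilities and switching rates. Then ({\bf M}) holds. For $x\in\mathcal M$ we have $E(x)=\max_k\Hc_k(x,0)\le0$, so \eqref{eq:xbound} in the appendix gives $x\le CT$. As $T\to0$, the functions $v(\cdot,E(x))$ therefore tend to zero uniformly on $[0,x]$. For small $T$, regime $1$ is the only worst regime on $[0,x]$, so ({\bf T}) holds and $a_*<a$. Multiplying $(\mu_k,\lambda_k,\sigma^2)$ by a constant has the same effect on the limit problem as multiplying $T$ by it. The example thus exists for every horizon.
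\end{proof}

\begin{remark}
When $a_*<1/2$, Theorem~\ref{thm:B} identifies $\Delta_n$ up to a factor $n^{o(1)}$. When $a_*>1/2$, we claim only the upper bound $O(\log n)$. The exponent for pools that violate ({\bf T}), or that consist of several sectors, is not determined here.
\end{remark}

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Consider \eqref{eq:ode} with $w(0)=1$ as an ordinary differential equation in $\ell^\infty(S_I\times S_H)$. By \eqref{eq:rowsum}, its right-hand side is Lipschitz on sets of functions that are uniformly bounded and bounded away from zero. Since $-C\le g\le\lambda(e^v-1)$, a solution satisfies $w\ge e^{-Cns}$ and $\partial_sw\le Cn\|w\|_\infty$. It therefore exists on $[0,T]$.

For any wealth process $X$, the process $X(t)^{-\gamma}\mathcal A(t)w_{I(t)}(s-t,H(t))$ has nonnegative drift. The drift vanishes for the feedback $\pi^{I(t-)}$, so the infimum in the lemma is at most $w$. Conversely, replace an arbitrary $X$ by $\eta+(1-\eta)X$. The process is then dominated by a multiple of the integrable variable $\mathcal A(s)$, so it is a submartingale. Thus
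\[
w_k(s,z)\le(1-\eta)^{-\gamma}\Ex_{k,z}[\mathcal A(s)X(s)^{-\gamma}].
\]
Letting $\eta\to0$ identifies $w$ with the infimum.

Holding cash on $[s,s+s']$ and using \eqref{eq:rowsum}, we find that $w(s+s')\le e^{Cns'}w(s)$. Hence $\partial_s\log w\le Cn$. By \eqref{eq:ode}, this gives $\sum_ig(b_i,\lambda_i,\sigma_i,v_i^k)\le Cn$, and \eqref{eq:apriori} follows from \eqref{eq:coercive}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By \eqref{eq:foc}, $\pi_k$ decreases in $v$, and $\hat\lambda_k=(1-\pi_k)\ell_k$ increases strictly from $0$ to $\infty$, with both limits uniform in $y$. So $\Hc_k$ is strictly convex in $v$, and
\[
F(x,E)=ET-\int_0^xv(y,E)dy
\]
is strictly convex in $E$. Let $s^+(y,E)$ and $s^-(y,E)$ be the largest and the smallest of the speeds $\partial_v\Hc_k(y,v(y,E))$ over the regimes with $v_k(y,E)=v(y,E)$. The one-sided derivatives of $F$ are
\[
\partial_E^\pm F=T-\mathcal T^\pm,\qquad\mathcal T^\pm=\int_0^x\frac{dy}{s^\pm(y,E)} .
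\]

(a) As $E\to\infty$, we have $\mathcal T^\pm\to0$. We claim that $\mathcal T^+\to\infty$ as $E\downarrow\underline E(x)$. The derivatives $\partial_y\Hc_k$ are bounded when $v$ is bounded above. Hence $|\partial_yv|\le C/s^+$ a.e., and the oscillation of $v(\cdot,E)$ on $[0,x]$ is at most $C\mathcal T^+$. The minimum of $v(\cdot,E)$ tends to $-\infty$. If $\mathcal T^+$ stayed bounded, then $v(\cdot,E)$ would tend to $-\infty$ uniformly. The speeds would then tend to zero uniformly, a contradiction.

There is therefore a unique minimizer, characterized by
\begin{equation}\label{eq:travel}
\mathcal T^+\le T\le\mathcal T^- .
\end{equation}
It is continuous in $x$, because $F$ is continuous on an open domain and strictly convex in $E$.

(b) Let $x$ be small, and suppose that $v(y_0,E(x))\ge0$ for some $y_0\le x$. Then
\[
E(x)\ge\max_k\Hc_k(y_0,0)\ge\max_k\Hc_k(y,-1)\qquad\text{for all }y\le x .
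\]
So $v\ge-1$ on $[0,x]$ and $\mathcal T^-\le Cx<T$, contradicting \eqref{eq:travel}.

Next, if $E(x)\le0$, then $v(y,E(x))\le C$ on $[0,x]$, with $C$ independent of $x$ and $T$. The speeds are then at most $C(1-y)$, and \eqref{eq:travel} gives
\begin{equation}\label{eq:xbound}
x\le-\log(1-x)\le CT .
\end{equation}
This is impossible for $x$ close to $1$.

(c) By the envelope theorem, $U$ is $C^1$ and $U'(x)=-v(x,E(x))$. By (b), $U'>0$ on $(0,x_0]$. Since $\Hc_k(y,0)\le0$, part (b) also gives $U'<0$ on $[x_1,1)$. The claim follows.

(d) Divide $[0,x]$ into short intervals. On each of them, consider the regimes that are worst at some point of its closure. If the intervals are short enough, all these regimes have $\zeta_k\le\delta$ throughout the interval. Choose among them the fastest and the slowest at the left endpoint. This defines two step functions. By uniform continuity and \eqref{eq:travel}, the integral in \eqref{eq:schedule} is at most $T+\delta$ for the first and at least $T-\delta$ for the second.

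Use the first function to the left of a point and the second to its right. The integral depends continuously on that point, so some choice satisfies \eqref{eq:schedule}. Under ({\bf T}) there are finitely many ties. Then $\mathcal T^+=\mathcal T^-=T$, and a choice of worst regime at each $y$ is the required step function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Clearly $\psi_{kj}(0)=0$. By ({\bf M}),
\[
\psi_{kj}''(a)=\sigma^{-2}(b_j-b_k)^2+\hat\lambda_k(\lambda_j/\lambda_k)^a\log^2(\lambda_j/\lambda_k)>0 .
\]
From \eqref{eq:foc}, we have $b_k=\ell_k+\sigma^2\pi_k/\beta$ and $\lambda_ke^v=\ell_k(1-\pi_k)^{1/\beta}$. Hence
\[
\hat\lambda_k(\lambda_j/\lambda_k)^\beta=(1-\pi_j)\ell_k^{1-\beta}\ell_j^\beta .
\]
Substituting in \eqref{eq:G} and \eqref{eq:psi}, and using $\gamma\beta=1-\beta$, we get
\begin{align*}
\frac{\beta\,\Hc_k}{1-y}&=\beta(\ell_k-\lambda_k)-\pi_k\ell_k-\frac\gamma2\sigma^2\pi_k^2,\\
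\psi_{kj}(\beta)&=-\frac{\beta(1-\beta)}{2\sigma^2}(\ell_j-\ell_k)^2-(1-\beta)\pi_j(\ell_j-\ell_k)-\frac\gamma2\sigma^2(\pi_j^2-\pi_k^2)\\
&\quad-\beta(\lambda_j-\lambda_k)+(1-\pi_j)\ell_k^{1-\beta}\ell_j^\beta-(1-\pi_k)\ell_k .
\end{align*}
Subtracting $\beta(\Hc_j-\Hc_k)/(1-y)$ from the second expression gives the stated identity. The inequality follows from the weighted arithmetic--geometric mean inequality and $\pi_j<1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BaC} A. R. Barron and T. M. Cover (1988). A bound on the financial value of information. \emph{IEEE Trans. Inform. Theory} 34.
\bibitem{BLP} C. Bleuler, A. Lapidoth and C. Pfister (2019). Gambling and R\'enyi divergence. arXiv:1901.06278.
\bibitem{BC} L. Bo and A. Capponi (2017). Optimal investment under information driven contagious distress. \emph{SIAM J. Control Optim.} 55. arXiv:1612.06133.
\bibitem{BLY1} L. Bo, H. Liao and X. Yu (2019). Risk sensitive portfolio optimization with default contagion and regime-switching. \emph{SIAM J. Control Optim.} 57. arXiv:1712.05676.
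\bibitem{BLY2} L. Bo, H. Liao and X. Yu (2022). Risk-sensitive credit portfolio optimization under partial information and contagion risk. \emph{Ann. Appl. Probab.} 32. arXiv:1905.08004.
\bibitem{Bre} S. Brendle (2006). Portfolio selection under incomplete information. \emph{Stochastic Process. Appl.} 116.
\bibitem{CFP} A. Capponi, J. E. Figueroa-L\'opez and A. Pascucci (2015). Dynamic credit investment in partially observed markets. \emph{Finance Stoch.} 19. arXiv:1303.2950.
\bibitem{CGG} F. Comets, G. Giacomin and R. L. Greenblatt (2019). Continuum limit of random matrix products in statistical mechanics of disordered systems. \emph{Comm. Math. Phys.} 369. arXiv:1712.09373.
\bibitem{DRST} P. Dai Pra, W. J. Runggaldier, E. Sartori and M. Tolotti (2009). Large portfolio losses: A dynamic contagion model. \emph{Ann. Appl. Probab.} 19. arXiv:0704.1348.
\bibitem{DH} B. Derrida and H. J. Hilhorst (1983). Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{J. Phys. A} 16.
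\bibitem{Du} T. E. Duncan (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19.
\bibitem{GGG} G. Genovese, G. Giacomin and R. L. Greenblatt (2017). Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. \emph{Comm. Math. Phys.} 351. arXiv:1602.03633.
\bibitem{GSS} K. Giesecke, K. Spiliopoulos and R. B. Sowers (2013). Default clustering in large portfolios: Typical events. \emph{Ann. Appl. Probab.} 23. arXiv:1104.1773.
\bibitem{GR} P. Guasoni and S. Robertson (2012). Portfolios and risk premia for the long run. \emph{Ann. Appl. Probab.} 22.
\bibitem{HW} M. Herbster and M. K. Warmuth (1998). Tracking the best expert. \emph{Mach. Learn.} 32.
\bibitem{KZ} R. Khasminskii and O. Zeitouni (1996). Asymptotic filtering for finite state Markov chains. \emph{Stochastic Process. Appl.} 63.
\bibitem{NR} H. Nagai and W. J. Runggaldier (2008). PDE approach to utility maximization for market models with hidden Markov factors. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications V}. Birkh\"auser.
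\bibitem{Po} H. V. Poor (1998). Quickest detection with exponential penalty for delay. \emph{Ann. Statist.} 26.
\bibitem{RB} U. Rieder and N. B\"auerle (2005). Portfolio optimization with unobservable Markov-modulated drift process. \emph{J. Appl. Probab.} 42.
\bibitem{SH} J. Sass and U. G. Haussmann (2004). Optimizing the terminal wealth under partial information: The drift process as a continuous time Markov chain. \emph{Finance Stoch.} 8.
\bibitem{Si} Y. Singer (1998). Switching portfolios. In \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}. arXiv:1301.7413.
\bibitem{SS} K. Spiliopoulos and R. B. Sowers (2015). Default clustering in large pools: Large deviations. \emph{SIAM J. Financial Math.} 6. arXiv:1311.0498.
\bibitem{SWY} F. Sun, W. Wang and K. Yan (2026). Optimal credit portfolio and consumption with regime switching and default contagion. arXiv:2607.10542.
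\bibitem{TW} T. Tamura and Y. Watanabe (2011). Risk-sensitive portfolio optimization problems for hidden Markov factors on infinite time horizon. \emph{Asymptot. Anal.} 75.
\end{thebibliography}

\end{document}
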